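# A Nearly Linear-Time Algorithm for Fair Influence Maximization with Concave Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Influence Maximization under the Concave Fairness Framework asks for $B$ seeds that maximize a concave welfare of the fractions of $r$ groups reached by a cascade. The recent algorithm FIM-SPACE approximates a continuous version of this problem. It needs a fairness function with bounded derivatives, incurs an additive error, and has a worst-case running time proportional to $r^2B^2n^5$.

We give a multiplicative $(1-1/e-\varepsilon)$-approximation for the continuous problem in time $\tilde O((m+n)/\varepsilon^3)$ on networks with $n$ nodes and $m$ edges. The bound does not depend on the budget, the groups, or the fairness function. For fixed $\varepsilon$, we also compute in nearly linear time a seed set that achieves this ratio *ex post* for the discrete problem. There, the steepness of the fairness function enters the running time only polylogarithmically.

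## 1 Introduction

*Influence Maximization* (IM) asks for $B$ nodes from which a cascade reaches as many nodes as possible. In the Independent Cascade model, greedy selection gives a $(1-1/e-\varepsilon)$-approximation (Kempe et al., 2003). Sampling reverse reachable (RR) sets achieves this ratio in time $\tilde O(B(m+n)/\varepsilon^2)$ (Borgs et al., 2014; Tang et al., 2015). Seddighin (2026) and Zhang (2026) recently removed the factor $B$, the latter with running time $\tilde O((m+n)/\varepsilon^3)$.

A large total spread can leave whole groups unreached. The *Concave Fairness Framework* (CFF) of Wang et al. (2024), which extends Rahmattalabi et al. (2021), therefore applies a concave function $\phi$ to the reached fraction of each group. The nearly linear algorithms for IM do not cover the resulting problem, FIM-CFF. Its objective is not an average over RR sets, and a steep $\phi$ can give very unlikely cascades a large share of the value.

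Two algorithms address its scalability. FIMM (Rui et al., 2023) handles power functions only. Its number of RR sets grows as $rB$, and each set can cost $\Theta(m+n)$ time. FIM-SPACE (Anonymous, 2026) handles the continuous problem cFIM-CFF when $\phi'\le\Omega_\phi$ and $\phi'$ is $L_\phi$-Lipschitz. It returns $\mathbf x$ with
$$\mathbb E[\Phi(\mathbf x)]\ge(1-1/e)\Phi(\mathbf x^*)-\Delta \tag{1}$$
in worst-case time $O(r^2B^2n^5(\Omega_\phi^2+L_\phi^2)/\Delta^2)$. This excludes $\phi(u)=u^\alpha$ for $\alpha<1$, and the guarantee for the rounded seed set holds only ex ante. That paper asks whether its large worst-case cost is necessary.

**Our Results.** We show that, for fixed accuracy, fairness costs only polylogarithmic factors over reading the network.

- Theorem 1 approximates cFIM-CFF within $1-1/e-\varepsilon$, with high probability, in time $\tilde O((m+n)/\varepsilon^3)$. It needs no derivative bounds. For $\phi(u)=u^\alpha$ the ratio improves to $(1-1/e)^\alpha-\varepsilon$.
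- Corollary 1 obtains (1) in time $\tilde O((m+n)n^3\Omega_\phi^2/(B\Delta^2))$. Up to logarithms, this improves the worst-case bound of FIM-SPACE by a factor of at least $r^2B^3n^2/(m+n)$. It also obtains $\Delta=0$ in polynomial time.
- Theorem 2 gives an ex-post $(1-1/e-\varepsilon)$-approximation for FIM-CFF. For fixed $\varepsilon$, its time is nearly linear for all $r$ and $B$ and for every fixed Lipschitz or power function.

**Our Technical Contribution.** Both algorithms rest on a sampler that simulates very many cascades while visiting each node only a few times. It is a form of multilevel splitting. Feng et al. (2026) use the same structure to approximate two-terminal reliability in time $\tilde O(mn/\varepsilon^2)$: pilot runs select a layer of nodes, searches defer that layer, and saved searches are restarted. Our application needs logarithmically many stages, accuracy for sets of nodes, and a cost charged only to visited nodes. The analysis uses a weak directed analogue of the inequality conjectured by Kozma & Nitzan (2024); see Gouéré (2026) for an account of its recent proof in undirected graphs. We prove the version we need.

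For cFIM-CFF we maximize a concave surrogate, in the spirit of Dughmi et al. (2011) and Karimi et al. (2017). A multiplicative update (Cesa-Bianchi et al., 2007) chooses the seeds, and online gradient descent (Zinkevich, 2003) chooses the slopes of $\phi$. Nearly unbiased constant-factor estimates of the utilities then suffice, and diminishing returns remove the need for a gradient bound.

For FIM-CFF we sample small submodular functions whose mean approximates the normalized fair objective. They play the role that RR sets play in IM. To cancel the factor $B$, we stop searches at reserved seeds (Guo et al., 2020) drawn in proportion to degree (Zhang, 2026).

**Roadmap.** Section 2 defines the problems. Section 3 presents the algorithms and their guarantees, and Section 4 discusses limitations. Appendix A contains the proofs.

## 2 Preliminary Definitions

Let $H=(V,E,p)$ be a simple directed graph. In a *live graph*, each edge $e$ is present independently with probability $p(e)$. We write $A\to S$ if a live path, possibly of length zero, leads from $A$ to $S$. Let $d_v=1+\mathrm{indeg}(v)$, so that $\sum_v d_v=m+n$.

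A partition $\mathcal C$ divides $V$ into $r$ groups. An RR set $R\sim\mathcal R_C$ consists of the nodes that reach a uniformly random member of $C$. For $S\subseteq V$ and $\mathbf x\in[0,1]^V$, the utilities of $C$ are
$$u_C(S)=\Pr_{R\sim\mathcal R_C}[R\cap S\ne\emptyset],\qquad \upsilon_C(\mathbf x)=1-\mathbb E_{R\sim\mathcal R_C}\prod_{v\in R}(1-\mathbf x[v]).$$
A *fairness function* is any continuous, non-decreasing, concave $\phi:[0,1]\to\mathbb R_{\ge0}$. Given an integer $1\le B\le n$, FIM-CFF and cFIM-CFF respectively maximize
$$f(S)=\sum_C|C|\,\phi(u_C(S)),\qquad \Phi(\mathbf x)=\sum_C|C|\,\phi(\upsilon_C(\mathbf x))$$
subject to $|S|\le B$ and $\sum_v\mathbf x[v]\le B$. Let $S^*$ and $\mathbf x^*$ be optimal solutions.

Constant $\phi$ is trivial. Otherwise we normalize to $\phi(0)=0$ and $\phi(1)=1$, since undoing this normalization preserves multiplicative guarantees. Then $\phi(tu)\ge t\phi(u)$ for $t\in[0,1]$. Arithmetic, exponentials, logarithms, uniform random draws, and evaluations of $\phi$ have unit cost. The notation $\tilde O$ hides powers of $\log(n/(\varepsilon\delta))$, where $\delta$ is the failure probability.

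We use the standard decomposition of a concave function into capped linear ones. Given $\tau_0\in(0,1]$, let $\mathcal T$ contain $1,(1+\varepsilon)^{-1},(1+\varepsilon)^{-2},\dots$, ending at the first value that is at most $\tau_0$. Let $\bar\phi$ interpolate $\phi$ linearly between the points of $\{0\}\cup\mathcal T$. Concavity gives
$$u\le\bar\phi(u)\le\phi(u),\qquad \phi(u)\le(1+\varepsilon)\bar\phi(u)\ \text{ for }u\ge\tau_0. \tag{2}$$
Let $c_\tau\ge0$ be $\tau$ times the drop in the slope of $\bar\phi$ at $\tau$, taking slope zero beyond $1$. Then
$$\bar\phi(u)=\sum_{\tau\in\mathcal T}c_\tau\min\{1,u/\tau\},\qquad\sum_\tau c_\tau=1. \tag{3}$$
We write $\bar f$ and $\bar\Phi$ for the objectives defined by $\bar\phi$.

## 3 FIM-SPLIT

**The sampler.** The sampler works on any directed graph $D$ with independent edges. Fix a bound $L\ge1$ on the index of its last stage. Delete edges of probability zero. Replace each other edge, of probability $p$, by a path of $k=\min\{L,\lfloor\log_2(1/p)\rfloor\}$ edges of probability $1/2$ followed by one edge of probability $2^kp$. This is done once and preserves the law of reachability among original nodes. Let $n'$ be the new number of nodes.

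A *task* is a pair $(Y,W)$ of node sets. Its *outcome* is the set reached from a uniformly random node of $Y$ in a fresh live graph of $D-W$. The outcome is empty if that node lies in $W$. A task can be run in two ways.

- A *probe* generates an outcome by graph search.
- A *split along $A$* also generates an outcome, but it tests an edge leaving a node of $A$ only when all discovered nodes outside $A$ are fully expanded. It first records the *child* $(Y,W\cup A)$. Whenever an edge from $A$ discovers a node $y\notin A$, it records the child $(\{y\},W\cup A\cup F)$, where $F$ is the set discovered before $y$.

Either run stops when it discovers a node of a given *stop set* $Z$, after recording any child due at that node. We call this a *hit*. A run *visits* a node if it discovers that node or draws it as its start.

For parameters $\zeta\le1/20$ and $\eta<1/2$, and a large absolute constant $c$, put
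$$K=6\lceil\log_2 2n'\rceil,\qquad\gamma=\frac{\zeta}{4L},\qquad N\ge cK\gamma^{-2}\log\frac{n'L}{\eta}. \tag{4}$$
We take the least integer $N$ that meets the stated requirements.

> **Algorithm 1: SPLIT$(X,Z,\ell)$**, for sets $X\neq\emptyset$ and $Z$ of original nodes, and $\ell\le L$
>
> Set $P_0=\{(X,\emptyset)\}$. For each stage $j=0,\dots,\ell$:
> 1. Probe every task in $P_j$. If at least $N$ probes hit, stop and report *saturation*.
> 2. Let $A_j$ contain the nodes found by at least $N$ probes that did not hit. Call these nodes *heavy*.
> 3. Split every task in $P_j$ along $A_j$, with fresh randomness.
> 4. Let $P_{j+1}$ contain two copies of each child $(Y,W)$ with $Y\not\subseteq W$.
>
> *Abort* as soon as a stage has more than $16N$ hits, or more than $16N$ visits to one node.

Stage $j$ represents $2^j$ cascades. Doubling does not overload the frequently reached nodes, because heavy nodes are blocked in all later stages. In particular, a single call estimates all the utilities $\upsilon_C(\mathbf x)$ (Proposition 2).

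**The continuous problem.** For $\mathbf y\ge0$, write $\mathbf y(R)=\sum_{v\in R}\mathbf y[v]$ and define
$$U_C(\mathbf y)=\upsilon_C(1-e^{-\mathbf y})=\mathbb E_{R\sim\mathcal R_C}[1-e^{-\mathbf y(R)}],\qquad\Psi(\mathbf y)=\bar\Phi(1-e^{-\mathbf y}),$$
with exponentials taken coordinatewise and $\tau_0=\varepsilon/(2n)$. Both functions are concave. We maximize $\Psi$ subject to $\mathbf y(V)\le b$, where $b=B+B^2/(2n)$.

> **Algorithm 2: continuous FIM-SPLIT**, with a guess $\omega$ of the optimum
>
> Let $\pi_1$ be uniform on $V$. Set $h_{1,k}=1$ for every $k=(C,\tau)\in\mathcal C\times\mathcal T$. For $t=1,\dots,T=\lceil\varepsilon^{-2}\ln 3n\rceil$:
> 1. Set $\mathbf y_t[v]=b\pi_t[v]+\varepsilon b\,d_v/(m+n)$.
> 2. Compute estimates $\hat U_C$ of $U_C(\mathbf y_t)$ by Proposition 2, with $\zeta=1/20$ and $\eta=\varepsilon^2/(20T(m+n))$.
> 3. Set $z_{t,k}=\min\{8,\hat U_C/\tau\}$ and $\theta_{t,k}=h_{t,k}\mathbb 1[z_{t,k}<2]$. Let $h_{t+1,k}$ be $h_{t,k}-\varepsilon(z_{t,k}-1)$ clipped to $[0,1]$.
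> 4. From each node of each group $C$, start a Poisson number of independent reverse searches, with mean $(b/\omega)\sum_\tau c_\tau\theta_{t,(C,\tau)}/\tau$. Each discovered node $v$, including the start, kills the search with probability $1-e^{-\mathbf y_t[v]}$ before it is expanded.
> 5. Let $G_t[v]$ count the surviving searches that contain $v$. Set $\pi_{t+1}[v]\propto\pi_t[v](1+\varepsilon G_t[v])$.
>
> Return $\mathbf x=1-e^{-\bar{\mathbf y}/(1+\varepsilon)}$, where $\bar{\mathbf y}=\frac1T\sum_t\mathbf y_t$.

The full algorithm makes $O(\log(2/\delta))$ runs for each $\omega\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. It discards runs that exceed a time limit and returns the candidate of largest estimated value (Lemma 4).

**Theorem 1.** *Let $\varrho=1-e^{-1-B/(2n)}$. For every fairness function and all $\varepsilon,\delta\in(0,1/2]$, FIM-SPLIT returns a feasible $\mathbf x$ in time $\tilde O((m+n)/\varepsilon^3)$. With probability at least $1-\delta$,*
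$$\Phi(\mathbf x)\ge(1-\varepsilon)\sum_C|C|\,\phi\big(\varrho\,\mathbb E[u_C(\mathcal S)]\big)$$
*for every random seed set $\mathcal S$ with $\mathbb E|\mathcal S|\le B$. In particular, $\Phi(\mathbf x)\ge(1-\varepsilon)\varrho\,\Phi(\mathbf x^*)$, and $\varrho$ improves to $\varrho^\alpha$ when $\phi(u)=u^\alpha$.*

The proof compares $\Psi$ with the linearizations chosen in line 3. Lemma 5 shows that their average value is nearly the optimum or more. Lemma 6 shows that the output achieves nearly that average. The details are in Appendix A.2.

**Corollary 1 (Worst-case comparison).** *For every fairness function, (1) can be achieved with $\Delta=0$ in time $\tilde O((m+n)(n/B)^3)$. If $\phi'\le\Omega_\phi$ and $0<\Delta\le n\Omega_\phi$, it can be achieved in time*
$$\tilde O\big((m+n)\min\{n/B,\ n\Omega_\phi/\Delta\}^3\big)\subseteq\tilde O\big((m+n)n^3\Omega_\phi^2/(B\Delta^2)\big).$$

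**The discrete problem.** Rounding cannot preserve $\Phi$ ex post. With no edges, singleton groups, $B=1$ and $\phi(u)=\sqrt u$, the continuous optimum is $\sqrt n$ and the discrete optimum is $1$. We therefore optimize $f$ directly.

Choose $\kappa\ge1$ with $\phi(1/\kappa)\le\varepsilon/(2n)$, which exists by continuity, and set $\tau_0=1/\kappa$. Run the sampler on the reverse of $H$, with $L=\lceil\log_2(2\kappa/\varepsilon^2)\rceil$, $\zeta=\varepsilon$ and $\eta=\varepsilon/n$. In addition to (4), require $N\ge8K/(\gamma\varepsilon^2)$.

> **Algorithm 3: discrete FIM-SPLIT**, with a guess $\omega$ of the optimum
> 1. Put each $v$ in $Z$ independently with probability $\min\{1,\lambda d_v\}$, where $\lambda=\varepsilon B/(10(m+n))$. Discard the run if $|Z|>\varepsilon B$.
> 2. For $i=1,\dots,M=\lceil cnB\ln(2n)/(\varepsilon^2\omega)\rceil$, draw $C$ with probability $|C|/n$ and, independently, $\tau$ with probability $c_\tau$. Call SPLIT$(C,Z,\ell)$ with $\ell=\lceil\log_2(1/(\varepsilon^2\tau))\rceil$.
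> 3. For $S\supseteq Z$, define $\psi_i(S)=1$ if call $i$ aborted, saturated, or made a node of $S$ heavy. Otherwise define $\psi_i(S)=\min\{1,\chi(S)/(2^\ell\tau)\}$, where $\chi(S)$ counts its stage-$\ell$ probes that found a node of $S$.
> 4. Add at most $B-|Z|$ nodes to $Z$ by running threshold greedy on $F=\frac nM\sum_i\psi_i$. Return the resulting set.

Guesses and repetitions are handled as before.

**Theorem 2.** *For every fairness function and all $\varepsilon,\delta\in(0,1/2]$, FIM-SPLIT returns a set $S$ with $|S|\le B$ in time*
$$(m+n)\,\varepsilon^{-10}\log^{O(1)}\!\big(n\kappa/(\varepsilon\delta)\big).$$
*With probability at least $1-\delta$, it satisfies $f(S)\ge(1-1/e-\varepsilon)f(S^*)$.*

If $\phi(u)\le n^{O(1)}u^\alpha$ for a constant $\alpha>0$, we can take $\log\kappa=O(\log(n/\varepsilon))$. This covers every fixed function allowed by the FIM-SPACE theorem, and also $u^\alpha$ and $\log_2(1+u^\alpha)$. The proof is in Appendix A.3.

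## 4 Limitations and Future Directions

Our results are theoretical, and we report no experiments. The logarithmic factors are large, and the exponent of $\varepsilon$ in Theorem 2 is not optimized. Corollary 1 compares worst-case bounds. The instance-dependent bound of FIM-SPACE can be smaller when RR sets are small. Removing $\log\kappa$ from Theorem 2 and extending the sampler to other diffusion models are natural next steps.

## A Omitted Proofs

We assume $\varepsilon\le1/20$ and prove guarantees with loss $O(\varepsilon)$. The theorems follow by dividing $\varepsilon$ by an absolute constant, keeping $\kappa$ fixed. We use two standard inequalities (Boucheron et al., 2013, Chapter 2).

- **Chernoff.** Suppose a sum of independent $[0,1]$ variables has mean at most $\mu$, and let $\zeta\le1$. The sum deviates from its mean by more than $\zeta\mu$ with probability at most $2e^{-\zeta^2\mu/3}$.
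- **Bernstein.** Suppose independent $Y_i\ge0$ satisfy $\mathbb EY_i^k\le k!\,\nu^{k-1}\mathbb EY_i$ for all $k\ge2$, and $\sum_i\mathbb EY_i\le\mu$. Each tail of their sum, at distance $x$ from its mean, has probability at most $\exp(-x^2/(4\nu\mu+2\nu x))$.

### A.1 Analysis of the Sampler

Let $\rho$ be uniform on $X$ and independent of the edges. Write $q(S)=\Pr[\rho\to S]$ and $q(v)=q(\{v\})$.

**Lemma 1.** *If $q(a)\ge\vartheta>0$ for every $a\in A$, then $\Pr[A\to S]\le Kq(S)/\vartheta$ for every $S$.*

*Proof.* Explore backwards from $W_0=S$ without revealing $\rho$. Each step tests one untested edge entering $W_t$ from outside, and adds its tail if the edge is live. The final set $W_\infty$ consists of the nodes that reach $S$. Let $\mathcal F_t$ be the history, and consider the martingale $h_t=\Pr[\rho\to S\mid\mathcal F_t]$.

Fix $a\in A$. Let $y_t$ be the conditional probability that $\rho$ reaches $a$ in $D-W_t$. No edge of that graph has been tested, so $y_t$ is non-increasing. Moreover,
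$$y_0\ge\vartheta-h_0,\qquad y_{t-1}-y_t\le h_t,\qquad\mathbb E[y_t-y_\infty\mid\mathcal F_t]\le h_t. \tag{5}$$
The first and third bounds hold because a live path from $\rho$ that meets $W_\infty$ implies $\rho\to S$. For the second, suppose step $t$ adds $x$. The drop is at most the probability that $\rho$ reaches $x$ in $D-W_{t-1}$. This event uses only untested edges and implies $\rho\to S$.

Put $k=K/6$ and $s=\vartheta/(3k)$. Let $\mathcal G$ be the event that $h_t\le s$ for all $t$. Doob's maximal inequality gives $\Pr[\mathcal G^c]\le q(S)/s$.

Let $t_0=0$, and let $t_{i+1}$ be the first time with $y_t\le y_{t_i}-2s$. By (5) and Markov's inequality, $\Pr[t_{i+1}<\infty\mid\mathcal F_{t_i}]\le h_{t_i}/(2s)$ when $t_i<\infty$. This bound is $q(S)/(2s)$ for $i=0$, and it is at most $1/2$ whenever $h_{t_i}\le s$. Hence
$$\Pr[\mathcal G,\ t_k<\infty]\le2^{-k}q(S)/s.$$
On $\mathcal G$, (5) gives $y_{t_i}\ge\vartheta-s-3is\ge2s$ for each finite $t_i$ with $i<k$. If also $a\to S$, then $y_\infty=0$, and so $t_k<\infty$. A union bound over $a$ gives
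$$\Pr[A\to S]\le(1+n'2^{-k})\,q(S)/s\le Kq(S)/\vartheta.\qquad\square$$

The *value* of a task for $S$ is the probability that its outcome meets $S$. Let $a_P(S)$ be the total value of a multiset $P$ of tasks, and write $a_j=a_{P_j}$.

**Lemma 2 (One split).** *Let $P'$ be the children obtained by splitting $P$ along $A$, where $A\cap Z=\emptyset$. Fix $S$ and let $\beta=\Pr[A\to S]$.*

*(a) If $Z\subseteq S$ and $S\cap A=\emptyset$, then $\mathbb E\,a_{P'}(S)\ge a_P(S)$.*

*(b) If $|S|=1$ or $S=Z$, then $\mathbb E\,a_{P'}(S)\le a_P(S)$.*

*Suppose also that every edge with its tail in $A$ has probability at least $1/2$, and let $\mu>0$. Each of the following fails with probability at most $\exp(-\gamma^2\mu/(40\beta))$, read as zero if $\beta=0$.*

*(c) Under the hypothesis of (a), if $a_P(S)\ge\mu$, then $a_{P'}(S)\ge(1-\gamma)\mu$.*

*(d) Under the hypothesis of (b), or when $\beta\le\gamma/2$, if $a_P(S)\le\mu$, then $a_{P'}(S)\le(1+2\gamma)\mu$.*

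*Proof.* Consider one task of value $a$. Number its children $0,1,\dots$ in order. Let $\mathcal F_i$ be the history when child $i$ is recorded, and let $\xi_i$ be its value, with $\xi_i=0$ if there is no such child.

The *piece* of a child is the set of nodes outside $A$ discovered from its start before another edge from $A$ is tested. If a hit interrupts a piece, complete that piece for the analysis. Edges leaving previously undiscovered nodes are untested. So, given $\mathcal F_i$, piece $i$ has the law of the outcome of child $i$, and it meets $S$ with probability $\xi_i$. Without stopping, the pieces would partition the part of the parent's outcome outside $A$.

For (b), at most one recorded piece meets $S$, and only if the parent's outcome does. Thus $\mathbb E\sum_i\xi_i\le a$. For (a), define $\xi'_i=\xi_i\mathbb 1[\text{no earlier piece meets }S]$. Since $Z\subseteq S$, the first piece meeting $S$ is always recorded. Thus $\mathbb E\sum_i\xi'_i=a$, and $\xi_i\ge\xi_i'$.

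For the tail bounds we use two observations. First, $\xi_i\le2\beta$ for $i\ge1$. Indeed, child $i$ starts at the head $y$ of an edge from $A$, and that edge is independent of $\{y\to S\}$.

Second, at the end of any piece, the conditional probability that a later piece meets $S$ is at most $\beta$. Such a piece requires a live path from $A$ to $S$ made of edges not yet tested.

When $\beta\le\gamma/2$, iterating the second observation bounds the expected number of later pieces meeting $S$ by $\beta/(1-\beta)\le2\beta$. It also gives $\mathbb E\sum_i\xi_i\le a/(1-\beta)\le(1+\gamma)a$. In every case of (d), therefore,
$$\mathbb E\Big[\sum_{i'\ge i}\xi_{i'}\,\Big|\,\mathcal F_i\Big]\le\nu:=4\beta\qquad(i\ge1).$$
In (c), the same bound holds for $\xi'$, because at most one piece is counted.

Let $Y=\sum_{i\ge1}\xi_i$. Conditioning successively to remove the last index, as in Kac's moment formula, gives
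$$\mathbb EY^k\le k!\,\mathbb E\sum_{1\le i_1\le\dots\le i_k}\xi_{i_1}\cdots\xi_{i_k}\le k!\,\nu^{k-1}\mathbb EY. \tag{6}$$
The same calculation applies to $\xi'$.

The value $\xi_0$ is deterministic, and different tasks are split independently. For (d), apply Bernstein with total mean at most $(1+\gamma)\mu\le2\mu$ and $x=\gamma\mu$. For (c), apply it to the sums of $\xi'$, with total mean at most $a_P(S)$ and $x=\gamma a_P(S)$. $\square$

Write $A_{<j}=\bigcup_{i<j}A_i$.

**Proposition 1 (Accuracy).** *Fix $S^\circ\supseteq Z$. With probability at least $1-\eta$, SPLIT does not abort, and the following hold in every stage $j$ that it reaches.*

1. *$a_j(S)\ge(1-\zeta)2^jq(S)$ for $S=S^\circ$ and for every $S=Z\cup\{v\}$, provided $S\cap A_{<j}=\emptyset$.*
2. *$a_j(S)\le(1+\zeta)2^jq(S)$ for singletons and for $S=Z$. This also holds for $S^\circ$ if $2^\ell q(S^\circ)\le\gamma N/(4K)$.*
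3. *If the stage saturates, then $q(Z)\ge N2^{-j-1}$. Otherwise $q(v)\ge N2^{-j-1}$ for every $v\in A_j$.*
4. *If the stage does not saturate, then $q(Z\cup\{v\})\le3N2^{-j}$ for every $v\notin A_{<j+1}$.*

*Proof.* We analyze the process without the abort rule, by induction on $j$, and then show that the rule is not triggered. Items 1 and 2 hold at $j=0$. Sets with $q(S)=0$ always have value zero and can be ignored.

Each of the $O(n')$ counts used in a stage is conditionally a sum of independent indicators. By Chernoff and (4), except with total probability $\eta/2$, every such count with conditional mean $\mu$ satisfies
$$|\text{count}-\mu|\le\zeta(\mu+N). \tag{7}$$

The number of probe hits has mean $a_j(Z)$. The count that decides whether $v$ is heavy has mean at most $a_j(v)$. If either count reaches $N$, then (7) and item 2 show that the corresponding $q$ is at least $(1-\zeta)(1+\zeta)^{-2}N2^{-j}$. This proves item 3.

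The sum of the two counts has mean exactly $a_j(Z\cup\{v\})$. In the setting of item 4 this sum is below $2N$. Then (7) and item 1 give $q(Z\cup\{v\})\le(2+\zeta)(1-\zeta)^{-2}N2^{-j}$, which proves item 4.

After subdivision, the tail of any edge of probability below $1/2$ has $q\le2^{-L}$. By item 3 it is not heavy, so the tail bounds of Lemma 2 apply. Lemma 1 gives
$$\beta=\Pr[A_j\to S]\le2^{j+1}Kq(S)/N.$$
For $S^\circ$, the condition in item 2 makes this at most $\gamma/2$.

We maintain items 1 and 2 with the sharper factors $(1-\gamma)^j\ge1-\zeta$ and $(1+2\gamma)^j\le1+\zeta$. Each application of Lemma 2(c) or (d) then has $\mu\ge2^{j-1}q(S)$, and fails with probability at most $\exp(-\gamma^2N/(160K))$. There are $O(n'L)$ applications, so their total failure probability is at most $\eta/2$.

It remains to rule out aborting. Stage 0 has one task. For $j\ge1$, item 2 and item 4 of the previous stage bound $a_j(Z)$ by $7N$, and likewise $a_j(v)$ for $v\notin A_{<j}$.

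A node of $A_{<j}$ can be visited only as the start of one of the $2^j$ tasks $(X,A_{<j})$. These tasks survive only if some $x\in X$ is not yet heavy. In that case the expected number of such draws is at most $2^j/|X|\le2^jq(x)\le6N$.

By (7), the probes and the splits each contribute at most $8N$ hits and at most $8N$ visits per node. $\square$

**Lemma 3 (Local cost).** *Let $Q$ be the set of original nodes visited by a call. Its running time is*
$$O(NL^2\log 2n')\Big(|Q\cap Z|+\sum_{v\in Q\setminus Z}(1+\mathrm{outdeg}_D(v))\Big).$$
*Moreover, $\mathbb E|Q\cap Z|\le\min\{17N(L+1),\ 2^{\ell+2}q(Z)\}$.*

*Proof.* Store heavy nodes globally, and store the rest of each blocked set in a persistent balanced search tree. Store counters in search trees too. Testing an edge, discovering a node, and recording a child then take $O(\log 2n')$ time each. Every run makes a visit, and each visit accounts for $O(1)$ children.

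The abort rule allows $O(NL)$ visits per node. Nodes of $Z$ are never expanded. The at most $L$ subdivision nodes of an edge are visited only if its original tail belongs to $Q\setminus Z$. This proves the time bound.

Nodes of $Z$ are never blocked, so $|Q\cap Z|$ is at most the number of hits. The abort rule gives the first bound on this number. By Lemma 2(b), stage $j$ has at most $2\cdot2^jq(Z)$ hits in expectation, which gives the second. $\square$

**Proposition 2 (Utility estimates).** *Given $\mathbf x\in[0,1]^V$, $\zeta\le1/20$ and $\eta<1/2$, one can compute estimates $\hat\upsilon_C\geq0$ in time $(m+n)\zeta^{-2}\log^{O(1)}(n/(\zeta\eta))$. There is an event $\mathcal G$ of probability at least $1-\eta$ such that, for all $C$,*
$$|\hat\upsilon_C-\upsilon_C(\mathbf x)|\le5\zeta\upsilon_C(\mathbf x)+\eta\ \text{ on }\mathcal G,\qquad\big|\mathbb E[\hat\upsilon_C\mid\mathcal G]-\upsilon_C(\mathbf x)\big|\le\eta.$$

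*Proof.* Add to $H$ a source $s$ with an edge of probability $\mathbf x[v]$ to each $v$. With root $s$, the utility $\upsilon_C(\mathbf x)$ is the average of $q(v)$ over $C$. It therefore suffices to prove both bounds for each node.

Run SPLIT$(\{s\},\emptyset,L)$ with failure parameter $\eta'=\eta^2/100$. Since $N$ is polynomial in $L$, we can choose $L=O(\log(n/(\zeta\eta)))$ with $N2^{-L}\le\eta$. Lemma 3 gives the time bound.

Let $J$ be the stage in which $v$ becomes heavy, or $L$ if it never does. Let $\hat q(v)$ be $2^{-J}$ times the number of stage-$J$ *splits* that discover $v$. Return zeros if the call aborts. Let $\mathcal G$ be the event of Proposition 1, including (7). On $\mathcal G$,
$$|\hat q(v)-q(v)|\le(2\zeta+\zeta^2)q(v)+\zeta N2^{-J}.$$
Here $N2^{-J}\le2q(v)$ if $v$ is heavy, and $N2^{-J}\le\eta$ otherwise. This proves the first bound.

For the second, remove the abort rule, which changes nothing on $\mathcal G$. By Lemma 2(a,b), the sequence $2^{-j}a_j(v)$ stopped at $J$ is a martingale. The probes determine $J$ before the stage-$J$ splits are drawn, so $\hat q(v)$ has conditional mean $2^{-J}a_J(v)$. Hence $\mathbb E\hat q(v)=q(v)$.

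At most one piece of a split contains $v$, so (6) always holds with $\nu=1$. The martingale increment from stage $j$ thus has variance at most $2^{1-j}$, and the final count adds variance at most $1$. It follows that $\mathbb E\hat q(v)^2\le6$. By Cauchy–Schwarz, conditioning on $\mathcal G$ changes the mean by at most $(\sqrt{6\eta'}+\eta')/(1-\eta')\le\eta$. $\square$

**Lemma 4 (Selection).** *Let $\mathrm{OPT}\in[1/2,n]$. Suppose a procedure with guess $\omega$ always returns a feasible candidate or nothing. Suppose that, when $\mathrm{OPT}\le\omega\le2\,\mathrm{OPT}$, with probability at least $1/2$ it returns within a known time $t$ a candidate of $\bar\Phi$-value at least $a\,\mathrm{OPT}$, where $a\le1$. Then value $(a-O(\varepsilon))\mathrm{OPT}$ can be achieved with probability $1-\delta$ in time $(t+(m+n)\varepsilon^{-2})\log^{O(1)}(n/(\varepsilon\delta\tau_0))$.*

*Proof.* Identify sets with their indicator vectors. Make $O(\log(2/\delta))$ runs per guess, each limited to time $t$, and include $\mathbf 0$ as a candidate. Some guess lies in the required range, so a good candidate appears with probability at least $1-\delta/2$.

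Evaluate every candidate by Proposition 2 and (3). Take $\zeta=\varepsilon$, and take $\eta\le\varepsilon\tau_0/n$ small enough that all evaluations succeed with probability $1-\delta/2$. Since $\min\mathcal T\ge\tau_0/2$, each estimate has error at most $5\varepsilon\bar\Phi(\mathbf x)+2\varepsilon$. Return the candidate with the largest estimate. $\square$

### A.2 Full Proof of Theorem 1

Let $\mathbf y^*$ maximize $\Psi$ subject to $\mathbf y(V)\le b$, and put $\mathrm{OPT}=\Psi(\mathbf y^*)$. Placing unit mass on one node and using (2) shows that $1-1/e\le\mathrm{OPT}\le n$. Assume $\mathrm{OPT}\le\omega\le2\,\mathrm{OPT}$.

Line 1 ensures $U_C(\mathbf y_t)\ge\varepsilon/(2(m+n))$. We analyze the process in which each call in line 2 is drawn conditionally on its event $\mathcal G$. It can be coupled to agree with the real process except with probability $T\eta\le1/20$. In this process,
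$$\tfrac12U_C(\mathbf y_t)\le\hat U_C\le2U_C(\mathbf y_t),\qquad\big|\mathbb E[\hat U_C\mid\text{earlier rounds}]-U_C(\mathbf y_t)\big|\le\varepsilon U_C(\mathbf y_t). \tag{8}$$

For $k=(C,\tau)$, put $w_k=|C|c_\tau$ and $s_k=U_C/\tau$, so that $\Psi=\sum_kw_k\min\{1,s_k\}$. Define
$$\Lambda_{t,k}=1+\theta_{t,k}(s_k(\mathbf y_t)-1).$$
We write $\operatorname{avg}$ for the expectation of the average over $t=1,\dots,T$.

We have $\partial_vU_C(\mathbf y)=\mathbb E[\mathbb 1_{v\in R}\,e^{-\mathbf y(R)}]$. So, given everything before line 4, $G_t[v]$ is Poisson with mean $\mathbf g_t[v]$, where
$$\mathbf g_t=\frac b\omega\sum_kw_k\theta_{t,k}\nabla s_k(\mathbf y_t).$$
If $\theta_{t,k}>0$, then $s_k(\mathbf y_t)<4$ by (8). Also $\Psi(\mathbf y_t)\le(1+\varepsilon)\mathrm{OPT}$ by concavity. Therefore
$$\sum_kw_k\theta_{t,k}s_k(\mathbf y_t)\le4\Psi(\mathbf y_t)\le8\omega. \tag{9}$$
Since $xe^{-x}\le1-e^{-x}$, we have $\langle\nabla s_k(\mathbf y),\mathbf y\rangle\le s_k(\mathbf y)$. With (9), this gives $\langle\mathbf g_t,\pi_t\rangle\le8$.

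**Lemma 5 (Seed updates).** $\operatorname{avg}\sum_kw_k\Lambda_{t,k}\ge(1-12\varepsilon)\mathrm{OPT}$.

*Proof.* Since $\pi_{T+1}[v]\le1$, line 5 gives
$$\sum_t\ln(1+\varepsilon G_t[v])\le\ln n+\varepsilon\sum_t\langle G_t,\pi_t\rangle.$$
For a Poisson variable $G$ with mean $g$, size-biasing and Jensen's inequality give
$$\mathbb E\ln(1+\varepsilon G)\ge\mathbb E\frac{\varepsilon G}{1+\varepsilon G}=\varepsilon g\,\mathbb E\frac1{1+\varepsilon+\varepsilon G}\ge\frac{\varepsilon g}{1+\varepsilon+\varepsilon g}.$$
Put $\sigma_t[v]=1/(1+\varepsilon+\varepsilon\mathbf g_t[v])$. Then, for every $v$,
$$\operatorname{avg}\,\sigma_t[v]\mathbf g_t[v]\le\varepsilon+\operatorname{avg}\langle\mathbf g_t,\pi_t\rangle\le9. \tag{10}$$
The identity $\sigma_t[v]=1-\varepsilon\sigma_t[v]-\varepsilon\sigma_t[v]\mathbf g_t[v]$ now yields $\operatorname{avg}\sigma_t[v]\ge1-10\varepsilon$.

Order the nodes. Let $e_v\geq0$ be the increase in $\Psi$ when coordinate $v$ of $\mathbf y^*$ is added after the earlier coordinates, so that $\sum_ve_v=\mathrm{OPT}$. Each $U_C$ is non-decreasing with diminishing increments, and composition with $\bar\phi$ preserves both properties. Telescoping, and using concavity in each coordinate, gives $\Psi(\sigma\circ\mathbf y^*)\ge\sum_v\sigma[v]e_v$ for all $\sigma\in[0,1]^V$. Here $\circ$ is the coordinatewise product. Hence
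$$\operatorname{avg}\Psi(\sigma_t\circ\mathbf y^*)\ge(1-10\varepsilon)\mathrm{OPT}.$$

On the other hand, $\min\{1,s\}\le1+\theta(s-1)$ for $\theta\in[0,1]$. Concavity of $s_k$ and the bound $\mathbf y_t\ge b\pi_t$ give
$$\Psi(\sigma_t\circ\mathbf y^*)\le\sum_kw_k\Lambda_{t,k}+\frac\omega b\langle\mathbf g_t,\sigma_t\circ\mathbf y^*\rangle-\omega\langle\mathbf g_t,\pi_t\rangle.$$
By (10) and $\mathbf y^*(V)\le b$, the last two terms together average at most $\varepsilon\omega\le2\varepsilon\,\mathrm{OPT}$. $\square$

**Lemma 6 (Slope updates).** *For every $k$, $\operatorname{avg}\Lambda_{t,k}\le(1+O(\varepsilon))\,\mathbb E\min\{1,s_k(\bar{\mathbf y})\}$.*

*Proof.* Drop the index $k$. Write $s_t=s_k(\mathbf y_t)$, and let $\bar z_t$ be the mean of $z_t$ given the earlier rounds. We first show that
$$\Lambda_t\le1+h_t(\bar z_t-1)+2\varepsilon\bar z_t. \tag{11}$$
If $s_t\ge4$, then $z_t\ge2$ surely. So $\Lambda_t=1$ and (11) holds. If $s_t<4$, the cap at 8 is inactive, and (8) gives $s_t\le(1+2\varepsilon)\bar z_t$. Moreover, $\theta_t\ne h_t$ only when $z_t\ge2$, which implies $s_t\ge1$. Thus $\Lambda_t\le1+h_t(s_t-1)$, and (11) follows.

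Let $\Xi=\sum_tz_t$ and $\bar\Xi=\sum_t\bar z_t$. For any $h\in[0,1]$, the clipped update satisfies the projection inequality
$$2\varepsilon(z_t-1)(h_{t+1}-h)\le(h_t-h)^2-(h_{t+1}-h)^2.$$
The total downward movement of $h_t$ is at most $\varepsilon\Xi$. Since $h_1=1$, its total upward movement is no larger. Sum the inequality for $h=1$ and for $h=0$, and use $|z_t-1|\le7$ to replace $h_{t+1}$ by $h_t$. This gives
$$\sum_t\big(1+h_t(z_t-1)\big)\le\min\{\Xi,\ T+1/(2\varepsilon)\}+14\varepsilon\Xi.$$
We have $T\ge\varepsilon^{-2}$ and $\Xi\le8\min\{\Xi,T\}$. So (11) implies $\mathbb E\sum_t\Lambda_t\le(1+O(\varepsilon))\mathbb E\min\{\Xi,T\}$.

The martingale sum $\Xi-\bar\Xi$ has mean zero and second moment at most $8\,\mathbb E\bar\Xi$. Also $\Pr[\bar\Xi\ge T]\le\mathbb E\bar\Xi/T$. By concavity and Cauchy–Schwarz,
$$\mathbb E\min\{\Xi,T\}-\mathbb E\min\{\bar\Xi,T\}\le\mathbb E[(\Xi-\bar\Xi)\mathbb 1_{\bar\Xi<T}]=-\mathbb E[(\Xi-\bar\Xi)\mathbb 1_{\bar\Xi\ge T}]\le\sqrt{8/T}\;\mathbb E\bar\Xi.$$
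The last term is $O(\varepsilon)\mathbb E\min\{\bar\Xi,T\}$, because $\bar\Xi\le8T$. Finally, (8) and concavity give $\bar\Xi\le(1+\varepsilon)\sum_ts_t\le(1+\varepsilon)Ts_k(\bar{\mathbf y})$. $\square$

*Proof of Theorem 1.* The vector $\mathbf y=\bar{\mathbf y}/(1+\varepsilon)$ has total mass $b$. The output is feasible, since Jensen's inequality and $b/n\le-\ln(1-B/n)$ give
$$\sum_v\mathbf x[v]\le n(1-e^{-b/n})\le B.$$
Lemmas 5 and 6, with concavity, give $\mathbb E\Psi(\mathbf y)\ge(1-O(\varepsilon))\mathrm{OPT}$. We always have $\Psi(\mathbf y)\le\mathrm{OPT}$. By Markov's inequality, $\bar\Phi(\mathbf x)=\Psi(\mathbf y)\ge(1-O(\varepsilon))\mathrm{OPT}$ with probability at least $0.9$.

Apart from the reverse searches, each round takes $\tilde O((m+n)/\varepsilon)$ time. Put $\lambda=\varepsilon b/(m+n)\le1$, so that $\mathbf y_t[v]\ge\lambda d_v$. When a search discovers $v$, its expected expansion cost is proportional to
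$$d_ve^{-\mathbf y_t[v]}\le(1-e^{-\mathbf y_t[v]})/\lambda.$$
The expected search cost is therefore $O(1/\lambda)$ times the expected number of killed searches. That number is $(b/\omega)\sum_kw_k\theta_{t,k}s_k(\mathbf y_t)$, which is at most $8b$ by (9). So the searches cost $O((m+n)/\varepsilon)$ per round in expectation.

All rounds together take expected time $\tilde O((m+n)/\varepsilon^3)$. With a limit of ten times this bound, the real process succeeds with probability at least $0.75$. Lemma 4 applies.

It remains to compare $\mathrm{OPT}$ with a random set $\mathcal S$. Let $\mathbf z[v]=\Pr[v\in\mathcal S]$. Since $\varrho=1-e^{-b/B}$, every set $R$ satisfies
$$1-e^{-(b/B)\mathbf z(R)}\ge\varrho\min\{1,\mathbf z(R)\}\ge\varrho\Pr[\mathcal S\cap R\ne\emptyset].$$
The vector $\mathbf y'=(1-\varepsilon)(b/B)\mathbf z+(\varepsilon/n)\mathbf 1$ has mass at most $b$, and
$$U_C(\mathbf y')\ge\max\{\tau_0,\ (1-\varepsilon)\varrho\,\mathbb Eu_C(\mathcal S)\}.$$
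By (2), $\mathrm{OPT}\ge\frac{1-\varepsilon}{1+\varepsilon}\sum_C|C|\phi(\varrho\,\mathbb Eu_C(\mathcal S))$, as required. For the last sentence of the theorem, include each $v$ in $\mathcal S$ independently with probability $\mathbf x^*[v]$. $\square$

*Proof of Corollary 1.* We have $\varrho\ge1-1/e+B/(8n)$. Taking $\varepsilon=\delta=B/(16n)$ gives the expected ratio $(1-\varepsilon)(1-\delta)\varrho\ge1-1/e$. If $n\Omega_\phi/\Delta<n/B$, take instead $\varepsilon=\delta=\Delta/(2n\Omega_\phi)$. After undoing the normalization, the expected additive loss is at most $(\varepsilon+\delta)n(\phi(1)-\phi(0))\le\Delta$. $\square$

### A.3 Full Proof of Theorem 2

In this subsection $\tilde O$ also hides powers of $\log 2\kappa$, so $N=\tilde O(\varepsilon^{-3})$. For a call with root set $C$, we have $q(S)=u_C(S)$ for all $S\subseteq V$.

**Lemma 7 (One sampled function).** *Fix $Z$, $C$, $\tau$ and $S\supseteq Z$. Let $\mu=\min\{1,u_C(S)/\tau\}$. Then $|\mathbb E\psi(S)-\mu|\le2\varepsilon\mu+\eta$.*

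*Proof.* Put $u=u_C(S)$ and $k=2^\ell\tau\in[\varepsilon^{-2},2\varepsilon^{-2}]$. For the analysis, complete any stage-$\ell$ probes interrupted by an abort. Since $S\supseteq Z$, given $P_\ell$ the count $\chi(S)$ is a sum of independent indicators with mean $a_\ell(S)$.

The upper bound is trivial if $u\ge\tau$. If $u<\tau$, our choice of $N$ gives $2^\ell u\le\gamma N/(4K)$ and $u<N2^{-\ell-1}$. Apply Proposition 1 with $S^\circ=S$. Except with probability $\eta$, the call neither aborts nor saturates, $S$ contains no heavy node, and $a_\ell(S)\le(1+\varepsilon)2^\ell u$. The last condition is determined before the stage-$\ell$ probes. Hence $\mathbb E\psi(S)\le(1+\varepsilon)u/\tau+\eta$.

For the lower bound, we claim that any sum $\chi$ of independent indicators with mean $a$ satisfies
$$\mathbb E\min\{\chi,k\}\ge(1-\varepsilon)\min\{a,k\}. \tag{12}$$
By independently thinning the indicators, we may assume $a\le k$. If $a\le k/2$, the inequality $(\chi-k)_+\le(\chi-a)^2/(4(k-a))$ gives $\mathbb E(\chi-k)_+\le a/(2k)$. Otherwise $\mathbb E(\chi-k)_+\le\mathbb E(\chi-a)_+\le\sqrt a/2\le a/\sqrt{2k}$. Both bounds are at most $\varepsilon a$, which proves (12).

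If stage $\ell$ is not reached, or if $S$ meets $A_{<\ell}$, then $\psi(S)=1$. Otherwise $\psi(S)\ge\min\{1,\chi(S)/k\}$, and $a_\ell(S)\ge(1-\varepsilon)2^\ell u$ outside an event of probability at most $\eta$. Applying (12) conditionally on the first $\ell$ stages gives $\mathbb E\psi(S)\ge(1-\varepsilon)^2\mu-\eta$. $\square$

*Proof of Theorem 2.* Let $S^\dagger$ maximize $\bar f$ over sets of size at most $B$, and put $\mathrm{OPT}=\bar f(S^\dagger)$. By (2), $1\le\mathrm{OPT}\le n$. Assume $\mathrm{OPT}\le\omega\le2\,\mathrm{OPT}$.

Since $\mathbb E|Z|\le\varepsilon B/10$, we have $|Z|\le\varepsilon B$ with probability at least $0.9$. Fix such a $Z$. There are at most $(n+1)^B$ sets $S=Z\cup S'$ with $|S'|\le B$, and subadditivity gives $\bar f(S)\le2\,\mathrm{OPT}$ for each. By (3) and Lemma 7,
$$|\mathbb EF(S)-\bar f(S)|\le2\varepsilon\bar f(S)+\varepsilon\le5\varepsilon\,\mathrm{OPT}.$$
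Given $Z$, the variables $\psi_i(S)$ are independent and lie in $[0,1]$. Apply Chernoff with $\mu=4M\,\mathrm{OPT}/n$ and take a union bound. With probability at least $0.9$, all these sets satisfy
$$|F(S)-\bar f(S)|\le9\varepsilon\,\mathrm{OPT}. \tag{13}$$

Each $\psi_i$ is either constant or the truncation at $1$ of a scaled coverage function plus the number of heavy nodes in $S$. So $F$ is monotone and submodular on supersets of $Z$.

Threshold greedy (Badanidiyuru & Vondrák, 2014) gives a $(1-1/e-\varepsilon)$-approximation for any normalized monotone submodular function under a cardinality constraint. It uses $O(\varepsilon^{-1}\log(n/\varepsilon))$ passes, each computing at most one marginal gain per element. Apply it to $F(Z\cup\cdot)-F(Z)$. By submodularity, the optimum with $B-|Z|$ elements is at least $1-\varepsilon$ times the optimum with $B$ elements. The output thus has $F(S)\ge(1-1/e-2\varepsilon)F(Z\cup S^\dagger)$. By (13),
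$$\bar f(S)\ge(1-1/e-O(\varepsilon))\mathrm{OPT}.$$

For the running time, average over $Z$ and ignore the discard rule in line 1, which can only increase the cost. A call consults whether $v\in Z$ only when it visits $v$. Hence the events $\{v\in Q\}$ and $\{v\in Z\}$ are independent. Since $\Pr[v\notin Z]\,d_v\le\Pr[v\in Z]/\lambda$,
$$\mathbb E\sum_{v\in Q\setminus Z}d_v\le\lambda^{-1}\mathbb E|Q\cap Z|.$$
Lemma 3 and the bound $2^{\ell+2}\le N/\tau$ give
$$\mathbb E\big[|Q\cap Z|\;\big|\;Z,C,\tau\big]=O(NL)\min\{1,u_C(Z)/\tau\}.$$
By (3), the minimum averages to $\bar f(Z)/n$ over $C$ and $\tau$. Subadditivity gives $\mathbb E\bar f(Z)\le\mathrm{OPT}\cdot\mathbb E\lceil|Z|/B\rceil\le2\,\mathrm{OPT}$. By Lemma 3, the $M$ calls therefore take expected time
$$\tilde O\Big(M\cdot\frac{N^2}{\lambda}\cdot\frac{\mathrm{OPT}}n\Big)=\tilde O\big((m+n)\varepsilon^{-9}\big).$$

For each node, list the calls in which it is heavy and the final probes that contain it, grouped by call. Keep a covered flag for each probe and a counter for each call. Computing a marginal gain, or adding a node, takes time linear in that node's list. Each greedy pass thus costs at most the sampling time plus $O(n)$, up to constants. The total expected time is $\tilde O((m+n)\varepsilon^{-10})$.

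With a limit of ten times this bound, a run succeeds with probability at least $0.7$, so Lemma 4 applies. Finally, (2) gives $f(S)\ge\bar f(S)$ and
$$f(S^*)\le(1+\varepsilon)\mathrm{OPT}+n\phi(1/\kappa).$$
Since $f(S^*)\ge1$, the choice of $\kappa$ makes the last term at most half of the error allowed by the theorem. Rescaling the internal $\varepsilon$ makes the remaining loss at most the other half. $\square$
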